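# A 100% Rule for All the Data of a Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 100% rule combines one-at-a-time sensitivity ranges into a certificate that an optimal basis survives simultaneous changes. It rests on convexity, and it fails when entries of the constraint matrix change in different rows and columns. We prove that, for a non-degenerate basis, it holds for arbitrary simultaneous changes in the matrix, the right-hand side and the objective, once each percentage is measured by a cross ratio. The new rule takes linear time, contains the classical one, and is the best rule that sees only the changes and their ranges. In ordinary percentages, taken against the smaller of the two allowances, a total of 50% is always safe. The exact threshold is $k/(2k-1)$ for matrix changes that need $k$ rows and columns to cover them. For independent random changes, we prove that the percentages add in quadrature. This gives a root-sum-square rule for all the data, computable from a standard sensitivity report, whose leading constants are best possible.

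## 1. Introduction

A sensitivity report says how far each coefficient of a linear program may move while all the others stay fixed. The 100% rule of Bradley, Hax and Magnanti [3, Sec. 3.7] turns this into a statement about simultaneous changes in the right-hand side or the objective. Fampa and Lee [6] recently showed that the same report certifies a larger cone of right-hand sides.

Both rules work because the right-hand sides for which a basis is feasible form a convex set. Once the constraint matrix varies, the corresponding set is cut out by determinants and is not convex. It is then unclear whether individual ranges say anything about joint changes. Our question is: *what do one-at-a-time ranges certify when all of the data change?*

We work with the symmetric pair

$$\min\{c^\top x : Ax\ge b,\ x\ge \mathbf 0\}\tag{P}$$

$$\max\{y^\top b : y^\top A\le c^\top,\ y\ge \mathbf 0\},\tag{D}$$

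where $A\in\mathbb R^{m\times n}$. A *basis* $\beta=(R,C)$ consists of a row set and a column set for which $A_{RC}$ is square and non-singular. Its solutions are $\bar x_C:=A_{RC}^{-1}b_R$ and $\bar y_R^\top:=c_C^\top A_{RC}^{-1}$, extended by zeros. The basis is *strictly optimal* if $\bar x_C$, $\bar y_R$, the surpluses $(A\bar x-b)_i$ for $i\notin R$, and the reduced costs $(c-A^\top\bar y)_j$ for $j\notin C$ are all positive.

We assume that $\beta$ is strictly optimal for the nominal data. Remarks 4.6 and 4.7 treat equations and degeneracy.

A *coefficient* is an entry of $A$, $b$ or $c$. The *range* $(L_e,U_e)$ of a coefficient $e$ is the largest interval around $0$ of increments to $e$ alone under which $\beta$ remains a strictly optimal basis.

**Organization and contributions.** In §2, we recall the classical rule and see how it fails for $A$. In §3, we reduce strict optimality to a property of two homogeneous systems.

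In §4, we prove the *projective 100% rule*. Measure the increment to $e$ in the projective coordinate $\pi_e$ that equals $0$ at the nominal value, $1$ at the end of the range being approached, and $\infty$ at the other end. Then $\sum_e\pi_e<1$ preserves strict optimality, wherever the coefficients lie (Theorem 4.1). Whenever the sum is at least $1$, some linear program with the same ranges loses strict optimality (Theorem 4.3, for finite ranges). The 50% rule and its sharp refinement follow (Corollary 4.4), as does a version that needs only the standard report (Corollary 4.5).

In §5, we consider independent mean-zero increments. If $\sigma$ is the root-sum-square of the percentages, the basis survives with probability at least $1-\epsilon$ roughly as long as

$$\sigma\Big(\sqrt{2\ln(1/\epsilon)}+\sqrt{2\ln((m+n)/\epsilon)}\Big)\le1 .$$

Theorem 5.1 gives a non-asymptotic statement, in which no condition number appears. Theorem 5.5 shows that it is asymptotically sharp. In §6, we list some open questions.

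**Notation.** We write $\mathbf e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\max h$, $\min h$ for the extreme entries of a vector $h$. We set $1/(\pm\infty):=0$. A *line* is a row or a column of the array $\begin{pmatrix}A&b\\ c^\top&*\end{pmatrix}$.

## 2. The classical rule and the constraint matrix

For an increment $\delta_e$ to a coefficient $e$, let

$$\lambda_e:=\max\Big\{\frac{\delta_e}{U_e},\frac{\delta_e}{L_e}\Big\},\qquad \mu_e:=\max\Big\{\frac{-\delta_e}{U_e},\frac{-\delta_e}{L_e}\Big\},\qquad \kappa_e:=\frac1{U_e}-\frac1{L_e}.$$

Thus $\lambda_e$ is the usual percentage of the allowance, $\mu_e$ is the percentage that the opposite change would use, and $\lambda_e+\mu_e=\kappa_e|\delta_e|$. We also write $\kappa(b_i)$ and $\kappa(c_j)$. These numbers can be read from a standard report.

The classical rule says that $\sum_e\lambda_e<1$ preserves strict optimality if only $b$ changes, or if only $c$ changes. For changes in $A$, no positive constant can replace the $1$.

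**Example 2.1.** Let $A=I_2$ and $b=c=(1,1)^\top$, with $R=C=\{1,2\}$. Setting $A_{12}=t$ gives $\bar x=(1-t,1)^\top$ and $\bar y=(1,1-t)^\top$. So $A_{12}$ has range $(-\infty,1)$, and so does $A_{21}$. Lower these two entries to $-t_1$ and $-t_2$. The classical sum is $0\%$, yet (P) is infeasible as soon as $t_1t_2\ge1$. ♣

**Some related literature.** The closest earlier work is that of Cai and Cai [4], who take up the 100% rule for changes in $A$ as well as in $b$ and $c$. As reported in [6], their extension covers changes within a row or a column of $A$. Our description relies on that account and on their abstract. Ravi and Wendell [15] extend the tolerance approach [18] to one row or one column.

For general changes in $A$, the methods known to us compute with the basis matrix. They include tests of basis stability over a box [8, 16] and analyses along one direction $A+tD$ [5, 7].

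For random data, Prékopa [14] studied the limiting distribution of the optimal value under small perturbations. Root-sum-square bounds are standard in robust optimization [1]. There the point $x$ is fixed, so each constraint is linear in the noise. Here the basic solution moves with the data, as a ratio of random determinants.

## 3. Transferring to homogeneous coordinates

Call a real matrix *balanced* if its kernel is spanned by a strictly positive vector. The range of an entry of a balanced matrix is defined as above, with "balanced" in place of "strictly optimal". Put

$$M^P:=[\,A_{\cdot C}\mid -I_{\cdot R^c}\mid -b\,]\in\mathbb R^{m\times(m+1)},\qquad M^D:=[\,(A_{R\cdot})^\top\mid I_{\cdot C^c}\mid -c\,]\in\mathbb R^{n\times(n+1)}.$$

**Lemma 3.1.** *Let $|R|=|C|$. Then $(R,C)$ is a strictly optimal basis if and only if $M^P$ and $M^D$ are balanced.*

*Proof.* If $A_{RC}$ is non-singular, the kernel of $M^P$ is spanned by the vector consisting of $\bar x_C$, the surpluses, and a final $1$. Otherwise, it contains a non-zero vector with last entry $0$, and $M^P$ is not balanced. The same argument applies to $M^D$. □

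Each coefficient occurs at most once in each matrix, and its range is the intersection of its ranges in the two. The minus signs on $b$ and $c$ reflect both the range and the increment, so they do not affect $\lambda,\mu,\kappa$. The coefficients of a line that occur in either matrix lie in a single row or column of it.

Now let $M$ be any balanced matrix with $d$ columns and kernel vector $\bar z>\mathbf 0$, and put $Z:=\operatorname{diag}(\bar z)$. We add increments $\delta_e$ at positions $(i(e),j(e))$, for $e=1,\dots,N$, and call the result $M+\Delta$.

We assume that $\mathbf e_i$ lies in the column space of $M$ for every changed row $i$. This is automatic for $M^P$ and $M^D$, which have full row rank. Choose $h^i\in\mathbb R^d$ with $MZh^i=\mathbf e_i$. Because $MZ\mathbf 1=\mathbf 0$, we have $\omega_i:=\max h^i-\min h^i>0$.

**Lemma 3.2.**

*(a) We have $(M+\Delta)Zz=\mathbf 0$ if and only if, for some $T\in\mathbb R$,*

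$$z=T\mathbf 1-\sum_e\delta_e\,\bar z_{j(e)}\,z_{j(e)}\,h^{i(e)}.\tag{1}$$

*In particular, $M+\Delta$ has a non-zero kernel.*

*(b) The range $(L,U)$ of the entry $(i,j)$ of $M$ satisfies*

$$1/U=\bar z_j(\max h^i-h^i_j),\qquad -1/L=\bar z_j(h^i_j-\min h^i),\qquad \kappa=\bar z_j\omega_i .$$

*(c) The value of $\kappa$ for $A_{ij}$ is $\bar x_j\kappa(b_i)$ in $M^P$, and $\bar y_i\kappa(c_j)$ in $M^D$.*

*Proof.* (a) We have $(M+\Delta)Zz=MZ\big(z+\sum_e\delta_e\bar z_{j(e)}z_{j(e)}h^{i(e)}\big)$, and the kernel of $MZ$ is spanned by $\mathbf 1$. System (1) has $d$ equations in the $d+1$ unknowns $(T,z)$, and $z=\mathbf 0$ forces $T=0$. So it has a solution with $z\neq\mathbf 0$.

(b) For a single increment $t$, the solutions $z$ of (1) are the multiples of $\mathbf 1-t\bar z_j(h^i-h^i_j\mathbf 1)$. The $j$-th entry of this vector is $1$. So the matrix is balanced exactly when $t\bar z_j(h^i_k-h^i_j)<1$ for all $k$.

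(c) The coefficient $b_i$ occurs only in $M^P$, in the column where $\bar z$ equals $1$. So $\kappa(b_i)=\omega_i$, and (b) gives the claim for $j\in C$. For $j\notin C$, the entry $A_{ij}$ does not affect $M^P$, and both sides are $0$. The dual case is symmetric. □

In any term of (1), we may add a multiple of $\mathbf 1$ to $h^{i(e)}$. This changes only $T$. We make one such choice in §4 and another in §5.

## 4. A projective rule and its optimality

For a set $G$ of changed coefficients, let $\lambda(G):=\sum_{e\in G}\lambda_e$ and $\mu(G):=\sum_{e\in G}\mu_e$. Define the *projective percentage*

$$\pi(G):=\frac{\lambda(G)+\mu(G)}{1+\mu(G)},\qquad\text{so that}\qquad 1-\pi(G)=\frac{1-\lambda(G)}{1+\mu(G)}.\tag{2}$$

For a single coefficient, we write $\pi_e$. If $\delta_e>0$ and the range is finite, then

$$1-\pi_e=\frac{(U_e-\delta_e)(0-L_e)}{(U_e-0)(\delta_e-L_e)},$$

a cross ratio of $L_e,0,\delta_e,U_e$.

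By (2), $\pi(G)<1$ if and only if $\lambda(G)<1$. In that case, decreasing $\lambda(G)$ or $\mu(G)$ cannot increase $\pi(G)$. We refer to this as *monotonicity*.

**Theorem 4.1 (projective 100% rule).** *Change any coefficients of $A$, $b$ and $c$. Partition them into groups $G$, each contained in a line; singletons are always allowed. If*

$$\Pi:=\sum_G\pi(G)<1,$$

*then $\beta$ remains a strictly optimal basis. Moreover, each positive primal or dual variable, surplus and reduced cost changes by a factor between $1-\Pi$ and $1/(1-\Pi)$.*

With one group, this is the classical rule, together with its extension to a row or column. In Example 2.1, the condition is $t_1/(1+t_1)+t_2/(1+t_2)<1$, which is exactly $t_1t_2<1$. For a given partition, the test takes time linear in the number of changes.

The theorem follows from its counterpart for one matrix. The column case of the proof resembles the argument for Ostrowski's non-singularity criterion in terms of row maxima (see [17, Ch. 1]).

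**Proposition 4.2.** *In the setting of §3, partition the changes into groups, each within a row or a column of $M$. Compute $\Pi$ from the ranges in $M$. If $\Pi<1$, then $M+\Delta$ is balanced, and its positive kernel vector $Zz$ satisfies $\min z\ge(1-\Pi)\max z$.*

*Proof.* Discard zero increments. Let $u^e$ be the vector $\delta_e\bar z_{j(e)}h^{i(e)}$, shifted by a multiple of $\mathbf 1$ to have minimum $0$. By Lemma 3.2(b), for either sign of $\delta_e$,

$$\max u^e=\lambda_e+\mu_e,\qquad u^e_{j(e)}=\mu_e.\tag{3}$$

System (1) becomes

$$z=T\mathbf 1-\sum_Gv^G,\qquad\text{where}\quad v^G:=\sum_{e\in G}z_{j(e)}u^e .$$

Consider a solution with $z\ge\mathbf 0$ and $z\ne\mathbf 0$. Every $v^G$ is non-negative. Hence $T\ge\max z>0$, and $z\le T\mathbf 1-v^G$ for each $G$.

*Claim.* For each group, $\max v^G\le\pi(G)\,T$.

Suppose that $G$ lies in column $j$. By (3), $z_j\le T-v^G_j=T-\mu(G)z_j$. Therefore

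$$\max v^G\le\big(\lambda(G)+\mu(G)\big)z_j\le\pi(G)T .$$

Suppose instead that $G$ lies in row $i$. Split it into $G_+$ and $G_-$ by the sign of $\delta_e$, and let $p:=(h^i-(\min h^i)\mathbf 1)/\omega_i\in[0,1]^d$. Then $u^e=(\lambda_e+\mu_e)p$ on $G_+$, and $u^e=(\lambda_e+\mu_e)(\mathbf 1-p)$ on $G_-$. So

$$v^G=w_+p+w_-(\mathbf 1-p),\qquad w_\pm:=\sum_{e\in G_\pm}(\lambda_e+\mu_e)z_{j(e)}\ge0 .$$

Substitute $z\le T\mathbf 1-w_+p$ into the definition of $w_+$. By (3), $(\lambda_e+\mu_e)p_{j(e)}=\mu_e$ on $G_+$, so

$$w_+\le\big(\lambda(G_+)+\mu(G_+)\big)T-\mu(G_+)\,w_+ .$$

Thus $w_+\le\pi(G_+)T\le\pi(G)T$, by monotonicity. The same argument with $\mathbf 1-p$ bounds $w_-$. Every entry of $v^G$ is a convex combination of $w_+$ and $w_-$, which proves the claim.

Summing over the groups, every non-zero non-negative solution satisfies

$$\min z\ge(1-\Pi)T\ge(1-\Pi)\max z>0.\tag{4}$$

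By monotonicity, (4) also holds for $M+t\Delta$, for every $t\in[0,1]$.

It remains to show that a non-negative solution exists. Let $I$ be the set of $t\in[0,1]$ for which $M+t\Delta$ is balanced. It contains $0$. It is relatively open, because at $t\in I$ the $d\times(d+1)$ system (1) has full row rank, so its line of solutions varies continuously near $t$.

The set $I$ is also closed. At a limit point $t$, a limit of normalized positive solutions is a non-zero solution $z\ge\mathbf 0$, and $z>\mathbf 0$ by (4). If the kernel had dimension at least two, it would contain a non-zero point on the boundary of the non-negative orthant, contradicting (4). Hence $I=[0,1]$. □

*Proof of Theorem 4.1.* Passing to $M^P$ or $M^D$ discards some coefficients and can only enlarge the ranges of the others. By monotonicity, $\Pi$ does not increase. Apply Proposition 4.2 to both matrices, and then Lemma 3.1. The factors in the last assertion are the ratios $z_k/z_d$. □

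### 4.1 The rule cannot be improved

**Theorem 4.3.** *Let $-\infty<L_e<0<U_e<\infty$ and $\delta_e\ne0$ be given, for $e=1,\dots,N$. There is a linear program with a strictly optimal basis in which $A_{ee}$ has range $(L_e,U_e)$ for every $e$, and in which adding the $\delta_e$ to the $A_{ee}$ makes a basic surplus equal to $1-\sum_e\pi_e$.*

*Consequently, the ranges and increments guarantee strict optimality if and only if $\sum_e\pi_e<1$.*

*Proof.* Let $\theta_e$ be the endpoint of the range that has the sign of $\delta_e$, and let $\theta'_e$ be the other endpoint. Then $\lambda_e=\delta_e/\theta_e$ and $\mu_e=-\delta_e/\theta'_e$. Minimize $-\sum_e\theta'_ex_e$ over $x\ge\mathbf 0$, subject to

$$-\theta'_ex_e\ge-\theta'_e\quad(e=1,\dots,N),\qquad\sum_e\Big(1-\frac{\theta'_e}{\theta_e}\Big)(x_e-1)\ge-1 .$$

Take $R=C=\{1,\dots,N\}$. After adding $t_e$ to each $A_{ee}$, we have $\bar x_e=\bar y_e=1/(1-t_e/\theta'_e)$, and the surplus of the last constraint is

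$$1-\sum_e\frac{t_e/\theta_e-t_e/\theta'_e}{1-t_e/\theta'_e}.$$

If only $t_e$ is non-zero, this equals $(1-t_e/\theta_e)/(1-t_e/\theta'_e)$. So the range of $A_{ee}$ is exactly $(L_e,U_e)$. At $t=\delta$, the surplus is $1-\sum_e\pi_e$. Theorem 4.1 supplies the other direction of the final assertion. □

### 4.2 Ordinary percentages

Let $r_e:=\min\{U_e,-L_e\}$ be the smaller allowance of $e$.

**Corollary 4.4 (50% rule).** *Let $\rho:=\sum_e|\delta_e|/r_e$.*

*(a) If the changed coefficients are covered by $k$ lines and $\rho<k/(2k-1)$, then $\beta$ remains strictly optimal. In particular, $\rho\le1/2$ always suffices.*

*(b) Fix any non-empty set of positions in $A$ whose smallest cover has $k$ lines. For every $\rho>k/(2k-1)$, there are a linear program and changes of total $\rho$, confined to these positions, that make its strictly optimal basis infeasible.*

*Proof.* (a) Assign each changed coefficient to a covering line. This gives $k$ groups, possibly empty, with totals $\rho_G<1$. Both $\lambda(G)$ and $\mu(G)$ are at most $\rho_G$. By monotonicity and concavity,

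$$\Pi\le\sum_G\frac{2\rho_G}{1+\rho_G}\le\frac{2k\rho}{k+\rho}<1 .$$

(b) By König's theorem, $k$ of the positions lie in distinct rows and columns. Place there the diagonal of the program in Theorem 4.3, with ranges $(-1,1)$ and $\delta_e=\rho/k$. Put its last constraint in a new row. Fill unused rows with the constraint $0\ge-1$, and unused columns with zeros and cost $1$. The last surplus becomes $1-2k\rho/(k+\rho)<0$. □

So the constant 100% is valid for a set of matrix positions exactly when that set lies in one line.

Solvers do not usually print ranges for $A$. The following test does without them.

**Corollary 4.5.** *Let $G_b$ and $G_c$ be the changed entries of $b$ and of $c$, and let $\Delta A$ be the change in $A$. Then $\beta$ remains strictly optimal if*

$$\pi(G_b)+\sum_{i,j}\kappa(b_i)\,\bar x_j\,|\Delta A_{ij}|<1\qquad\text{and}\qquad\pi(G_c)+\sum_{i,j}\kappa(c_j)\,\bar y_i\,|\Delta A_{ij}|<1 .$$

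*Proof.* Apply Proposition 4.2 to $M^P$ and to $M^D$, with the last column as one group and all other groups singletons. Then use $\pi_e\le\kappa_e|\delta_e|$ and Lemma 3.2(c). □

**Remark 4.6 (equations).** In the standard form used in [6], strict primal feasibility means that $[A_\beta\mid-b]$ is balanced, so Proposition 4.2 applies directly. For optimality, replace each equation having a non-zero shadow price by the inequality whose price is positive. The ranges then require that price to keep its sign.

Some such requirement is necessary. In $\min\{c_1x_1+x_2: x_1+ax_2=1,\ x\ge\mathbf 0\}$, with $x_1$ basic, the reduced cost of $x_2$ is $1-ac_1$. At $a=c_1=0$, either coefficient alone may move arbitrarily far, but the two together may not.

**Remark 4.7 (degeneracy).** Let $\beta$ be optimal but possibly degenerate, and define the ranges by optimality. Suppose that $L_e<0<U_e$ for each changed coefficient, and that $\Pi<1$. Then the new program has an optimal primal-dual pair with the same positive variables as before. In particular, $\beta$ is optimal if $A_{RC}$ is still non-singular.

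To see this, let $M$ be $M^P$ or $M^D$, and let $J$ be the support of its kernel vector $\bar z\ge\mathbf 0$. For a changed position $(i,j)$ with $j\in J$, choose $h$ with $Mh=\mathbf e_i$ and $h_j=0$. After a single increment $t\in(L_e,U_e)$, the kernel is spanned by $\bar z-t\bar z_jh$. This vector is non-negative on that whole open interval, so it vanishes off $J$ and is positive on $J$.

Hence $\mathbf e_i$ lies in the column space of the balanced matrix $M_{\cdot J}$, and the range of $(i,j)$ there contains $(L_e,U_e)$. Proposition 4.2, applied to the two matrices $M_{\cdot J}$, gives the required complementary feasible pair.

## 5. Random changes: a root-sum-square rule

When many coefficients carry independent errors, the worst case of §4 is unlikely. Let $s_e$ be the size of the error in $e$, also written $s(A_{ij})$, $s(b_i)$ or $s(c_j)$. Define $\sigma:=\max\{\sigma_P,\sigma_D\}$, where

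$$\sigma_P^2:=\frac14\sum_i\kappa(b_i)^2\Big(s(b_i)^2+\sum_j\bar x_j^2\,s(A_{ij})^2\Big),$$

$$\sigma_D^2:=\frac14\sum_j\kappa(c_j)^2\Big(s(c_j)^2+\sum_i\bar y_i^2\,s(A_{ij})^2\Big).$$

Besides the $s_e$, these formulas use only the standard report. By Lemma 3.2(c) and $\kappa_e\le2/r_e$, we have $\sigma^2\le\sum_e(s_e/r_e)^2$. So $\sigma$ is at most the root-sum-square of the percentages in Corollary 4.4.

**Theorem 5.1 (root-sum-square rule).** *Let the coefficients of $A$, $b$ and $c$ receive independent mean-zero increments with $|\delta_e|\le s_e$. If $0<\epsilon<1$ and*

$$\sigma\left(\sqrt{2\ln\frac4\epsilon}+\sqrt{2\ln\frac{2(m+n+2)}\epsilon}\right)+30\sigma^2\le1,\tag{5}$$

*then $\beta$ remains a strictly optimal basis with probability at least $1-\epsilon$. The same holds for independent centered Gaussian increments with standard deviations $s_e$.*

For example, with $m=n=1000$ and $\epsilon=0.01$, condition (5) holds at $\sigma=0.089$. If all $10^6$ entries of $A$ use equal percentages, these may total $8900\%$, against $50\%$ in the worst case.

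To prove the theorem, we condition on a bad event and split the increments into a drift and a martingale. If the event is not very unlikely, the drift is small. The martingale part hardly changes the determinants in Cramer's rule. So the drift must cause the failure, and this bounds the probability of the event.

### 5.1 Two lemmas

The conditioning argument in the first lemma is in the spirit of Marton [12]. Its part (b) adapts the inductive proof of Bonami's lemma (see [13, §9.1]). Throughout, $\|\cdot\|_p$ is the $L^p$ norm under the conditioned measure $Q$.

**Lemma 5.2.** *Let $a_1,\dots,a_N$ be independent with mean zero and $|a_e|\le\sigma_e$, where $\sigma_e>0$. Let $\mathcal A$ be an event of positive probability determined by $a$, and let $Q:=\Pr(\,\cdot\mid\mathcal A)$. Put $w_e:=\mathbb E_Q[a_e\mid a_1,\dots,a_{e-1}]$ and $g:=a-w$.*

*(a) We have $\mathbb E_Q\sum_e(w_e/\sigma_e)^2\le2\ln(1/\Pr\mathcal A)$.*

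*(b) If $\psi(g)=\sum_S\psi_S\prod_{e\in S}g_e$, with $S$ ranging over subsets of $\{1,\dots,N\}$, then*

$$\mathbb E_Q\psi(g)=\psi_\emptyset,\qquad\|\psi(g)\|_4^2\le\sum_S\psi_S^2\prod_{e\in S}4\sigma_e^2 .$$

*Proof.* Choose each $w_e$ as a Borel function of $a_1,\dots,a_{e-1}$ with $|w_e|\le\sigma_e$ everywhere.

(a) Let $\Lambda:=\sum_e(w_ea_e-w_e^2/2)/\sigma_e^2$. Hoeffding's bound [9] states that $\mathbb E\exp(ta_e)\le\exp(t^2\sigma_e^2/2)$ for all real $t$. Applying it for $e=N,\dots,1$ gives $\mathbb E\exp\Lambda\le1$. Hence $\mathbb E_Q\exp\Lambda\le1/\Pr\mathcal A$. Since $\mathbb E_Q\Lambda=\frac12\mathbb E_Q\sum_e(w_e/\sigma_e)^2$, Jensen's inequality proves (a).

(b) Under $Q$, given the past, $g_e$ has mean zero and second moment at most $\sigma_e^2$. The zero means give the formula for $\mathbb E_Q\psi$. As $|g_e|\le2\sigma_e$, the conditional fourth moment is at most $4\sigma_e^4$.

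Write $\psi=\psi_0+g_N\psi_1$, where $\psi_0$ and $\psi_1$ do not involve $g_N$. Expand $\psi^4$, and bound the cubic term by $4xy^3\le2x^2y^2+2y^4$. This gives

$$\mathbb E_Q[\psi^4\mid a_1,\dots,a_{N-1}]\le\psi_0^4+8\sigma_N^2\psi_0^2\psi_1^2+12\sigma_N^4\psi_1^4\le(\psi_0^2+4\sigma_N^2\psi_1^2)^2 .$$

The triangle inequality in $L^2$ yields $\|\psi\|_4^2\le\|\psi_0\|_4^2+4\sigma_N^2\|\psi_1\|_4^2$. Induction on the number of variables finishes the proof. □

Fix vectors $p^1,\dots,p^N\in[-1,1]^d$ and indices $j(1),\dots,j(N)\in\{1,\dots,d\}$. Let $W$ be the $N\times N$ matrix with $W_{fe}:=p^e_{j(f)}$, and let $D_g:=\operatorname{diag}(g)$. For $q\in\mathbb R^d$ and $1\le k\le d$, define

$$\varphi(g):=\det(I+WD_g),\qquad\varphi_k(g;q):=\det\begin{pmatrix}I+WD_g&(q_{j(f)})_f\\ (g_ep^e_k)_e&q_k\end{pmatrix}.$$

The second determinant is linear in $q$. We control these determinants through their coefficients, a device also used in [2] for the spectral radius of a random matrix.

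**Lemma 5.3.**

*(a) If $z+\sum_eg_ez_{j(e)}p^e=q$, then $\varphi(g)\,z_k=\varphi_k(g;q)$ for every $k$.*

*(b) Let $g$ be as in Lemma 5.2, with $\sigma^2:=\sum_e\sigma_e^2<1/16$. Put $K:=(1-16\sigma^2)^{-1/2}$ and $\eta:=4\sigma K$. For every fixed $q\in[-1,1]^d$,*

$$\mathbb E_Q\varphi(g)=1,\qquad\|\varphi(g)-1\|_4\le\eta,\qquad\mathbb E_Q\varphi_k(g;q)=q_k,\qquad\|\varphi_k(g;q)\|_4\le K .$$

*Proof.* (a) For each $e$, subtract $z_{j(e)}$ times column $e$ from the last column. That column becomes $(0,\dots,0,z_k)^\top$.

(b) Both determinants are affine in each $g_e$, with constant terms $1$ and $q_k$. Let $|S|=s$. The coefficient of $\prod_{e\in S}g_e$ is a determinant of order $s$ or $s+1$ with entries in $[-1,1]$. By Hadamard's inequality, its square is at most $(s+1)^{s+1}$. This is at most $4^ss!$, by induction from $(1+1/s)^{s+1}\le4$.

Also, $\sum_{|S|=s}\prod_{e\in S}\sigma_e^2\le\sigma^{2s}/s!$. So degree $s$ contributes at most $(16\sigma^2)^s$ to the bound in Lemma 5.2(b). The sum over $s\ge0$ is $K^2$, and the sum over $s\ge1$ is $\eta^2$. □

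### 5.2 Proof of the rule

**Proposition 5.4.** *In the setting of §3, let the $\delta_e$ be independent with mean zero and $|\delta_e|\le s_e$. Positions may repeat. Put $\sigma_e:=\kappa_es_e/2$, computed in $M$, and $\sigma^2:=\sum_e\sigma_e^2$. Suppose that $\sigma\le1/7$, that $t_0,t_1>0$, and that $\sigma(t_0+t_1)\le1-30\sigma^2$. Then*

$$\Pr(M+\Delta\text{ is not balanced})\le\exp(-t_0^2/2)+d\exp(-t_1^2/2).$$

*Proof.* We may assume that $N\ge1$ and that every $\sigma_e$ is positive. With $i=i(e)$, put

$$a_e:=\kappa_e\delta_e/2,\qquad p^e:=\big(2h^i-(\max h^i+\min h^i)\mathbf 1\big)/\omega_i\in[-1,1]^d .$$

Then $|a_e|\le\sigma_e$. By Lemma 3.2(b), system (1) becomes

$$z=T\mathbf 1-\sum_ea_ez_{j(e)}p^e.\tag{6}$$

Let $\alpha_e:=\sigma_e^2/\sigma^2$, and define the seminorm $|z|_*:=\big(\sum_e\alpha_ez_{j(e)}^4\big)^{1/4}$ on $\mathbb R^d$.

*Constants.* Take $K$ and $\eta$ from Lemma 5.3, and let $\gamma:=1/K-\eta^3\le1$. Since $\sigma\le1/7$, we have $64\sigma K^2<14$. Therefore

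$$\gamma/K=1-16\sigma^2-64\sigma^3K^2\ge1-30\sigma^2>0 .$$

Set $\tau:=\sigma t_1/\gamma$. Then

$$\sigma t_0+\tau\le\sigma(t_0+t_1)/\gamma\le1/K.\tag{7}$$

*The bad events.* Define:

- $\mathcal A_0$: system (6) has a solution with $z\ne\mathbf 0$ and $|T|\le\tau|z|_*$.
- $\mathcal A_k$, for $1\le k\le d$: system (6) has a solution with $T=1$, $\tau|z|_*\le1$ and $z_k\le0$.

These are semialgebraic conditions on $a$, so they are measurable. Outside $\mathcal A_0$, every non-zero solution has $T\ne0$. The solutions then form a line, spanned by one with $T=1$ and $\tau|z|_*<1$. If no $\mathcal A_k$ occurs either, this $z$ is positive, and $M+\Delta$ is balanced. So it suffices to bound the probability of each event.

*A common estimate.* Let $\mathcal A$ be one of these events, of positive probability, and write $a=g+w$ as in Lemma 5.2. Put

$$X_k:=\varphi_k(g;\mathbf 1),\qquad Y_k:=\Big(\sum_e\alpha_e\,\varphi_k(g;p^e)^4\Big)^{1/4},\qquad V:=\Big(\sum_ew_e^2/\alpha_e\Big)^{1/2}.$$

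The $\alpha_e$ sum to $1$. So by Lemma 5.3(b), each of $X_k$, $Y_k$, $|X|_*$ and $|Y|_*$ has $L^4$ norm at most $K$. By Lemma 5.2(a),

$$\Pr\mathcal A\le\exp\big(-\|V\|_2^2/(2\sigma^2)\big).\tag{8}$$

For any solution of (6), apply Lemma 5.3(a) with $q=T\mathbf 1-\sum_ew_ez_{j(e)}p^e$. By linearity in $q$,

$$\varphi(g)z_k-TX_k=-\sum_e\alpha_e\,\frac{w_e}{\alpha_e}\,z_{j(e)}\,\varphi_k(g;p^e).$$

Hölder's inequality with weights $\alpha_e$ and exponents $2,4,4$ gives

$$|\varphi(g)z_k-TX_k|\le V\,Y_k\,|z|_*\qquad(1\le k\le d).\tag{9}$$

*Case $\mathcal A=\mathcal A_0$.* A witnessing solution has $|z|_*>0$, since otherwise $T=0$ and (6) gives $z=\mathbf 0$. Apply the seminorm to (9) and divide by $|z|_*$. We obtain, $Q$-almost surely,

$$\varphi(g)\le\tau|X|_*+V|Y|_* .$$

Taking expectations gives $1\le K\tau+K\|V\|_2$. By (7), $\|V\|_2\ge\sigma t_0$. By (8), $\Pr\mathcal A_0\le\exp(-t_0^2/2)$.

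*Case $\mathcal A=\mathcal A_k$.* Wherever $\varphi(g)\ge0$, inequality (9) for a witnessing solution gives $X_k\le VY_k/\tau$. Also, $Q(\varphi(g)<0)\le\eta^4$, by Markov's inequality. Hölder's inequality now gives

$$1=\mathbb E_QX_k\le\frac{\|V\|_2\|Y_k\|_2}{\tau}+\|X_k\|_4\,Q(\varphi(g)<0)^{3/4}\le\frac{K\|V\|_2}\tau+K\eta^3 .$$

Thus $\|V\|_2\ge\tau\gamma=\sigma t_1$. By (8), $\Pr\mathcal A_k\le\exp(-t_1^2/2)$. □

*Proof of Theorem 5.1.* Let $t_0$ and $t_1$ be the two square roots in (5). Their sum exceeds $3$, so (5) forces $\sigma<1/7$. By Lemma 3.2(c), the parameter of Proposition 5.4 is $\sigma_P$ for $M^P$ and $\sigma_D$ for $M^D$. By Lemma 3.1, the probability of failure is at most

$$2\exp(-t_0^2/2)+(m+n+2)\exp(-t_1^2/2)=\epsilon .$$

For Gaussian increments, replace each $\delta_e$ by $N'$ independent increments $\pm s_e/\sqrt{N'}$ at the same position. This leaves $\sigma_P$ and $\sigma_D$ unchanged, so the same bound holds. The boundary of the failure set lies in the zero set of the product of the maximal minors of $M^P$ and $M^D$. That product is a polynomial in the increments and is non-zero at $\delta=\mathbf 0$. So the boundary has Gaussian measure zero, and the central limit theorem carries the bound to the limit $N'\to\infty$. □

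### 5.3 Both terms are necessary

Suppose that $m+n$ is of order $N$ and that $\epsilon=N^{-\nu}$, where $\nu=0$ stands for a fixed $\epsilon$. Then (5) allows $\sigma$ up to $(1-o(1))\sigma^*$, where

$$\sigma^*:=\frac1{(\sqrt\nu+\sqrt{1+\nu})\sqrt{2\ln N}} .$$

This is the true threshold, even for symmetric ranges.

**Theorem 5.5.** *Fix $\nu\ge0$ and $\zeta>1$. For all large $N$, there is a linear program with $n=N$, $m=2N$ and a strictly optimal basis, with the following properties. Each $A_{ee}$ has range $(-1,1)$. Independent uniform increments $\pm\zeta\sigma^*/\sqrt N$ to these $N$ entries have $\sigma=\zeta\sigma^*$. They make the basis infeasible with probability greater than $N^{-\nu}$ if $\nu>0$, and with probability $1-o(1)$ if $\nu=0$.*

We use Kolmogorov's lower bound ([10]; see [11, Lemma 8.1]). Let $\Sigma$ be a sum of $N$ independent centered variables, each bounded by $2$ in absolute value, with total variance $vN$ for a fixed $v>0$. If $x\to\infty$ and $x=o(\sqrt N)$, then $\Pr(\Sigma\ge x\sqrt{vN})\ge\exp(-(1+o(1))x^2/2)$, uniformly over such sums.

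*Proof.* Let $\mathcal S$ be a list of $N$ subsets of $\{1,\dots,N\}$ that includes the full set. Minimize $\sum_ex_e$ over $x\ge\mathbf 0$, subject to

$$x_e\ge1\quad(e=1,\dots,N),\qquad2\sum_{e\in S}(x_e-1)\ge-1\quad(S\in\mathcal S),$$

and take $R=C=\{1,\dots,N\}$. As in Theorem 4.3, $A_{ee}$ has range $(-1,1)$. The ranges of $b_e$ and $c_e$ are $(-\frac12,\infty)$ and $(-1,\infty)$, and $\bar x_e=\bar y_e=1$. So $\sigma=\sigma_P=\zeta\sigma^*$.

Write $\delta_e=\sigma\xi_e/\sqrt N$, with uniform signs $\xi_e$. For large $N$, the new surplus of constraint $S$ is

$$1-2\sum_{e\in S}\frac{\delta_e}{1+\delta_e}\le1-2\sum_{e\in S}\delta_e+4\sigma^2.\tag{10}$$

Choose the other $N-1$ sets independently at random, as $S=\{e:\chi_e=1\}$, where the $\chi_e$ are independent signs with mean $\bar\chi:=\sqrt{\nu/(1+\nu)}$. Then

$$2\sum_{e\in S}\xi_e=(1+\bar\chi)\sum_e\xi_e+\sum_e(\chi_e-\bar\chi)\xi_e.\tag{11}$$

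Put $\ell:=\sqrt{2\ln N}$, and fix $u\in(1/\zeta,1)$. If $\nu>0$, let $\mathcal E$ be the event $\sum_e\xi_e\ge u\ell\sqrt{\nu N}$. It has probability at least $N^{-u^2\nu-o(1)}$. If $\nu=0$, let $\mathcal E$ be the event $\sum_e\xi_e\ge-\sqrt{\ell N}$. It has probability $1-o(1)$, by Chebyshev's inequality.

Given $\xi$, the last sum in (11) has variance $N/(1+\nu)$. It is at least $u\ell\sqrt{N/(1+\nu)}$ with probability at least $N^{-u^2-o(1)}$. So this happens for at least one of the $N-1$ sets with probability $1-o(1)$, uniformly in $\xi$. On $\mathcal E$, such a set satisfies

$$2\sum_{e\in S}\delta_e\ge\sigma u\ell\Big(\sqrt\nu+\frac\nu{\sqrt{1+\nu}}+\frac1{\sqrt{1+\nu}}\Big)-o(1)=u\zeta-o(1).$$

Since $u\zeta>1$ and $\sigma\to0$, the surplus (10) is negative for large $N$. By averaging, some fixed list $\mathcal S$ gives infeasibility with probability at least $(1-o(1))\Pr\mathcal E$. As $u<1$, this proves both assertions. □

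## 6. Looking forward

Theorem 4.3 determines the best rule when only ranges and increments are known, and also when the changed entries are known to lie in distinct rows and columns. For other patterns in $A$, Corollary 4.4 gives the sharp constant, but we have not described the whole certifiable region. Changes within one row can cancel, and we do not know whether that region can be recognized in polynomial time.

In Theorem 5.1, we made no attempt to optimize the constant $30$, which matters for programs of moderate size. It would also be useful to replace the bounds $s_e$ by standard deviations, as Bernstein's inequality does for sums.

Finally, Remark 4.7 excludes coefficients with a zero allowance, which are common at degenerate bases. In Theorem 4.3, $\pi_e\to1$ as the opposite allowance tends to $0$, so ranges alone give little room there. It would be good to know the least additional solver output that restores a useful rule.
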